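# Characterizing Iterated Admissibility in Finite Games Without a Consistency Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern and Pass characterize iterated admissibility by formulas that can be evaluated in any probability structure. Their formulas use a consistency operator $\Diamond$, which searches through all other structures for the game. We show that this search can be avoided. For fixed finite strategy sets and each $k$, we give a finite formula, the same for all payoffs, that characterizes survival of $k$ rounds of deletion in arbitrary probability structures. It uses only belief operators and propositions saying which strategies are played and which are best responses. If probabilities and countable conjunctions are added, strong admissibility can also be defined without $\Diamond$ in measurable structures.

If the language can say only whether the strategy actually played is a best response, a formula with probabilities and countable conjunctions still characterizes $k$ rounds, but for $k\ge2$ a finite formula in general cannot. Finally, in certain $m\times(m+2)$ games, every payoff-independent characterization of $k\ge 2$ rounds in these languages needs at least $2^m-1$ states. Our construction meets this bound up to a factor polynomial in $k$ and $m$.

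## 1 Introduction

A strategy is *admissible* when no mixed strategy weakly dominates it. In a finite game, these are the best responses to beliefs that rule out nothing the opponents might do [Pearce 1984]. To justify *iterated* admissibility, we want a player to rule out nothing that suitably rational opponents might do. This is an unusual kind of condition. A player violates it by overlooking a possibility, and it is not clear how an overlooked possibility could be detected by inspecting his beliefs.

Brandenburger, Friedenberg, and Keisler [2008] deal with this by working in complete type structures, where no possibility is missing. Later characterizations also assume a rich structure [Yang 2015; Keisler and Lee 2023; Catonini and De Vito 2023]. Without richness, the conditions of Brandenburger et al. and of Catonini and De Vito yield only a self-admissible set, which can be disjoint from the iteratively admissible set. Perea [2012] can use finite models, but his definition refers to all the choices that some suitable belief could justify.

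The work closest to ours is that of Halpern and Pass [2009, 2019] (henceforth HP). They allow arbitrary structures, and express "all I know is that the others are level-$k$ rational" with an operator $\Diamond$, where $\Diamond\varphi$ holds if $\varphi$ is true somewhere in *some* structure for the game. Thus richness moves from the structure into the semantics. As far as we know, every earlier characterization either restricts the structure or consults beliefs outside it.

For a single game, each $\Diamond\varphi$ can of course be replaced by its truth value. But that amounts to solving the game and writing the answer into the formula. The question is whether one $\Diamond$-free formula works for all payoffs, as it does for iterated strict dominance.

Here we show that one does, for all finite games, if the language can say that a given strategy is a best response (Theorem 2.5). Our formula uses standard probability, is sound in all structures, and is satisfied in a finite one. It implies HP's formula, as amended in 2019, so the theorem contains their characterization.

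The idea is that a list of possibilities can certify its own completeness. Suppose that Ann has two strategies. Bob's beliefs about them form an interval, which his best responses cut into subintervals. Consider a list that contains the left end, both ends of every listed subinterval, and every subinterval adjacent to a listed end. Nothing is missing from this list, whatever the payoffs are. The same holds in higher dimensions and with ties. The underlying fact about polytopes is known: Joswig and Ziegler [2003] show that, given the dimension, completeness of a list of vertex–facet incidences can be decided from the incidences alone. We turn this fact into a condition on beliefs.

In Section 3 we apply the method to HP's *strong admissibility*, where "all I know" ranges over probabilistic statements. With best-response propositions in the language, this notion is equivalent in measurable structures to a payoff-independent infinitary formula without $\Diamond$. In Section 4 we ask what the elimination costs. The best-response propositions can be traded for probabilities and countable conjunctions, but not for probabilities alone. Moreover, in a family of two-player games, the finitely many beliefs that our formula requires must appear in the finite models of any payoff-independent $\Diamond$-free characterization of two or more rounds.

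## 2 Characterizing Iterated Deletion

Fix $n\ge2$ players and finite nonempty strategy sets $\Sigma_1,\dots,\Sigma_n$. A *game* is a vector $u=(u_1,\dots,u_n)$ of real payoff functions. A *conjecture* of player $j$ is a probability $p$ on $\Sigma_{-j}$, and $BR_j(p)\subseteq\Sigma_j$ is the set of best responses to it.

Let $X^0_j=\Sigma_j$, and let $X^{k+1}_j$ consist of the strategies in $X^k_j$ that no mixed strategy weakly dominates on $X^k_{-j}$. As is well known, these sets are nonempty. We use Pearce's lemma in the following form.

**Proposition 2.1** [Pearce 1984]**.** *$\sigma\in X^{k+1}_j$ iff $\sigma\in X^k_j$ and $\sigma\in BR_j(p)$ for some conjecture $p$ whose support is exactly $X^k_{-j}$.*

Following HP, a *structure* is a tuple $M=(\Omega,\mathbf s,\mathcal F,\mathcal{PR}_1,\dots,\mathcal{PR}_n)$. Each state $\omega\in\Omega$ has a strategy profile $\mathbf s(\omega)$ and probabilities $\mathcal{PR}_i(\omega)$ on the $\sigma$-algebra $\mathcal F$. The sets $\{\mathbf s_i=\mathbf s_i(\omega)\}$ and $\{\mathcal{PR}_i=\mathcal{PR}_i(\omega)\}$ are required to be measurable and to have $\mathcal{PR}_i(\omega)$-probability 1. Player $i$'s conjecture at $\omega$ is the distribution of $\mathbf s_{-i}$ under $\mathcal{PR}_i(\omega)$.

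The language $\mathcal K_2$ is generated from $\mathit{true}$, $\mathit{play}_i(\sigma)$, and $\mathit{RAT}_i$ by $\neg$, $\wedge$, $B_i$, and $\langle B_i\rangle$. The language $\mathcal K_3$ also allows $\mathit{pr}_i(\varphi)\ge r$ and $\mathit{pr}_i(\varphi)>r$ for rational $r\in[0,1]$, and $\mathcal K_4$ further allows countable conjunctions. These are the $\Diamond$-free counterparts of HP's $\mathcal L^2,\mathcal L^3,\mathcal L^4$. A superscript $+$ indicates that the propositions $\mathit{opt}_i(\sigma)$ have been added. Given a game, truth at $\omega$ is defined as follows.

- $\mathit{play}_i(\sigma)$ holds if $\mathbf s_i(\omega)=\sigma$.
- $\mathit{opt}_i(\sigma)$ holds if $\sigma$ is a best response to $i$'s conjecture, and $\mathit{RAT}_i$ holds if $\mathbf s_i(\omega)$ is.
- $\mathit{pr}_i(\varphi)$ denotes the inner $\mathcal{PR}_i(\omega)$-measure of the set where $\varphi$ is true. $B_i\varphi$ holds if this number is 1, and $\langle B_i\rangle\varphi$ holds if it is positive.
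- HP's formula $\Diamond\varphi$ holds if $\varphi$ is *satisfiable*, that is, true for the given game at some state of some structure.

A structure is *measurable* if every formula defines a set in $\mathcal F$. A subscript $-i$ on a formula denotes the conjunction over the players other than $i$.

Our structures will come from *type systems*. A type system gives each player $i$ a nonempty, at most countable set $T_i$ of types, each with a strategy and a probability on $T_{-i}$. The states are the type profiles, all sets are measurable, and each player is certain of his own type.

An *$i$-atom* is a primitive proposition with subscript $i$, or a formula whose outermost operator is $B_i$, $\langle B_i\rangle$, or $\mathit{pr}_i$. An *$i$-formula* is a possibly countable Boolean combination of $i$-atoms and formulas $\Diamond\varphi$. In a type system, its truth depends only on $i$'s type. Adding types, for instance by taking a disjoint union, does not change the formulas satisfied by the old types.

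HP's characterization uses the formulas $D^0_i=\mathit{true}$ and

$$
\begin{aligned}
D^{k+1}_i={}&\mathit{RAT}_i\wedge B_iD^k_{-i}\wedge\bigvee_{\sigma\in\Sigma_i}\bigl(\mathit{play}_i(\sigma)\wedge\Diamond(\mathit{play}_i(\sigma)\wedge D^k_i)\bigr)\\
&\wedge\bigwedge_{\tau\in\Sigma_{-i}}\bigl(\Diamond(\mathit{play}_{-i}(\tau)\wedge D^k_{-i})\Rightarrow\langle B_i\rangle\mathit{play}_{-i}(\tau)\bigr).
\end{aligned}
$$

The third conjunct is absent from the 2009 paper and appears, in an equivalent form, in the 2019 paper. It is needed. Let Ann's strategies $\alpha_1,\alpha_2,\alpha_3$ pay $(0,-1,1)$, $(0,0,0)$, and $(-2,-2,-2)$ against Bob's $(b,c,d)$. Let Bob get $-1$ from $d$ and from $c$ against $\alpha_3$, and 0 otherwise. Then $\alpha_1$ is never deleted. But without the third conjunct, exactly $b$ and $c$ are consistent with $D^2_{\rm Bob}$, so $\alpha_1$ is inconsistent with $D^3_{\rm Ann}$.

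To remove $\Diamond$, we first describe conjectures combinatorially. The *label* of a conjecture $p$ of player $j$ is $(\operatorname{supp}p,BR_j(p))$. Let $A_j$ be the set of labels of $j$'s conjectures. Order pairs of sets by

$$(Y,Z)\le(Y',Z')\quad\text{iff}\quad Y\subseteq Y'\text{ and }Z\supseteq Z'.$$

Let $V_j$ be the set of minimal elements of $A_j$. Both $A_j$ and $V_j$ depend on the payoffs, but the next definition does not.

**Definition 2.2.** Fix $j$ and let $m=|\Sigma_{-j}|$. A pair $(Y,Z)$ with $Y\subseteq\Sigma_{-j}$ and $Z\subseteq\Sigma_j$ is *proper* if both sets are nonempty. It is *trivial* if $Z=\emptyset$ or $(Y,Z)=(\emptyset,\Sigma_j)$. A *flag* is a chain $a_0<\dots<a_{m+1}$ of proper or trivial pairs. The *join* of a nonempty family of pairs $(Y_t,Z_t)$ is $(\bigcup_t Y_t,\bigcap_t Z_t)$.

For a set $P$ of proper pairs, let $\overline P$ consist of the trivial pairs and the joins of nonempty subsets of $P$. We call $P$ *saturated* if, for every flag in $\overline P$ and every $h\in\{1,\dots,m\}$, there is some $b\in\overline P$ with $b\ne a_h$ and $a_{h-1}<b<a_{h+1}$. ∎

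**Lemma 2.3.** *In every game:*

*(a) Each $a\in V_j$ is the label of exactly one conjecture $v_a$. The set $\{p:\sigma\in BR_j(p)\}$ is the convex hull of the $v_a$ with $a=(Y,Z)\in V_j$ and $\sigma\in Z$.*

*(b) For $P\subseteq A_j$, the following are equivalent: $P$ is saturated; the proper pairs in $\overline P$ are exactly the members of $A_j$; $V_j\subseteq P$.*

**Proof.** Extend $u_j(\sigma,\cdot)$ linearly to $\mathbb R^{\Sigma_{-j}}$, and consider the homogeneous form of the best-response polyhedron (see [von Stengel 2002]):

$$C=\{(x,y):x\ge0,\ y\ge u_j(\sigma,x)\text{ for all }\sigma\in\Sigma_j\}.$$

This is a pointed polyhedral cone of dimension $m+1$. Assign to $(x,y)\in C$ the pair $(\operatorname{supp}x,\{\sigma:y=u_j(\sigma,x)\})$. The pairs that occur form the set $L$ consisting of $A_j$ and all the trivial pairs. A pair records exactly which defining inequalities are tight, so $(L,\le)$ is isomorphic to the set of nonempty faces of $C$ under inclusion. The origin corresponds to $(\emptyset,\Sigma_j)$, and the vertical ray $\{(0,y):y\ge0\}$ to $(\emptyset,\emptyset)$. The pair of a sum of points of $C$ is the join of their pairs.

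A face whose pair is in $A_j$ does not contain the vertical ray. It is generated by the extreme rays that it contains, and their pairs are in $A_j$. Hence $V_j$ corresponds to the nonvertical extreme rays, and every member of $A_j$ is a join of members of $V_j$.

Each nonvertical extreme ray has exactly one point whose first component is a conjecture. If $\sigma\in BR_j(p)$, then $(p,u_j(\sigma,p))$ is a nonnegative combination of such points at which the inequality for $\sigma$ is tight, and the weights must sum to 1. Since $\{p:\sigma\in BR_j(p)\}$ is convex, (a) follows.

For (b), note that $\overline P\subseteq L$, since $L$ is closed under joins. We have just seen that $V_j\subseteq P$ implies $\overline P=L$. Conversely, a minimal element of $A_j$ can be a join of members of $P$ only if it belongs to $P$. It remains to show that $P$ is saturated iff $\overline P=L$.

Since $C$ is the cone over an $m$-dimensional polytope, $L$ is the face lattice of that polytope. We use three standard facts about such lattices [Ziegler 1995, Chapter 2; McMullen and Schulte 2002].

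1. Every maximal chain has $m+2$ elements. So the maximal chains are the flags in $L$.
2. For each flag and each $h\in\{1,\dots,m\}$, exactly one other flag differs from it only in position $h$.
3. Any two flags are connected by a sequence of such changes. (This follows by induction on dimension: the flags through a vertex are those of its vertex figure, and the vertex–edge graph is connected.)

If $\overline P=L$, then $P$ is saturated by (2). Conversely, let $P$ be saturated. Writing $\Sigma_{-j}=\{\tau^1,\dots,\tau^m\}$, we see that $\overline P$ contains the flag

$$(\emptyset,\Sigma_j)<(\emptyset,\emptyset)<(\{\tau^1\},\emptyset)<\dots<(\{\tau^1,\dots,\tau^m\},\emptyset).$$

By saturation and the uniqueness in (2), whenever $\overline P$ contains a flag, it contains every flag of $L$ that differs from it in one position. By (3) it contains all flags of $L$, so $\overline P=L$. ∎

We call the $v_a$ the *extreme conjectures* of $j$. We now express saturation in $\mathcal K_2^+$. For a proper pair $(Y,Z)$, let

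$$\mathit{supp}_j(Y)=\bigwedge_{\tau\in Y}\langle B_j\rangle\mathit{play}_{-j}(\tau)\wedge\bigwedge_{\tau\notin Y}\neg\langle B_j\rangle\mathit{play}_{-j}(\tau),$$

$$\mathit{lab}_j(Y,Z)=\mathit{supp}_j(Y)\wedge\bigwedge_{\sigma\in Z}\mathit{opt}_j(\sigma)\wedge\bigwedge_{\sigma\notin Z}\neg\mathit{opt}_j(\sigma).$$

Write $N\varphi$ for $\bigvee_l\langle B_l\rangle\varphi$ ("someone considers $\varphi$ possible"), and $S^k_i\varphi$ for $\langle B_i\rangle N^{k+1}\varphi$.

Fix $i$ and $k$. At a given state, let $P_j$ be the set of proper pairs $a$ for which $S^k_i\mathit{lab}_j(a)$ holds. Since $S^k_i\varphi$ can hold only if $\varphi$ holds at some state, we always have $P_j\subseteq A_j$.

For trivial $a$, let $\mathit{seen}_j(a)$ be $\mathit{true}$. For proper $a$, let it be the disjunction of $\bigwedge_{b\in Q}S^k_i\mathit{lab}_j(b)$ over all nonempty sets $Q$ of proper pairs with join $a$. Thus $\mathit{seen}_j(a)$ says that $a\in\overline{P_j}$. Let $\mathit{OPEN}^k_i$ be the conjunction, over all players $j$, all flags for $j$, and all $1\le h\le|\Sigma_{-j}|$, of

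$$\bigwedge_t\mathit{seen}_j(a_t)\ \Rightarrow\bigvee_{a_{h-1}<b<a_{h+1},\ b\ne a_h}\mathit{seen}_j(b).$$

This is a requirement of open-mindedness: a player who entertains certain possibilities must also entertain a neighboring one.

Finally, let $\mathit{fit}^0_j(\sigma)=\mathit{true}$ and

$$\mathit{fit}^{h+1}_j(\sigma)=\mathit{fit}^h_j(\sigma)\wedge\bigvee_{\substack{(Y,Z)\text{ proper}\\ \sigma\in Z}}\Bigl(\mathit{seen}_j(Y,Z)\wedge\bigwedge_{\tau\in Y}\mathit{fit}^h_{-j}(\tau)\wedge\bigwedge_{\tau\notin Y}\neg\mathit{fit}^h_{-j}(\tau)\Bigr).$$

Informally, $\mathit{fit}^h_j(\sigma)$ says that the possibilities $i$ entertains justify $\sigma$ for $h$ rounds. The formulas $\mathit{seen}$ and $\mathit{fit}$ depend on $i$ and $k$, and we say that they are *built from* $S^k_i$.

**Lemma 2.4.** *In every game, at every state of every structure:*

*(a) $\mathit{OPEN}^k_i$ holds iff $S^k_i\mathit{lab}_j(a)$ holds for all $j$ and all $a\in V_j$.*

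*(b) If $\mathit{OPEN}^k_i$ holds, then $\mathit{fit}^h_j(\sigma)$, built from $S^k_i$, holds iff $\sigma\in X^h_j$.*

*(c) For every player $l$, $B_i\mathit{OPEN}^k_l$ implies $\mathit{OPEN}^{k+1}_i$.*

**Proof.** $\mathit{OPEN}^k_i$ says that every $P_j$ is saturated, so Lemma 2.3(b) gives (a). The same lemma shows that, when $\mathit{OPEN}^k_i$ holds, $\mathit{seen}_j(a)$ holds for a proper pair $a$ iff $a\in A_j$. By induction on $h$, $\mathit{fit}^{h+1}_j(\sigma)$ then says that $\sigma\in X^h_j$ and that $(X^h_{-j},Z)\in A_j$ for some $Z\ni\sigma$. Proposition 2.1 gives (b).

For (c), let $a\in V_j$. By (a), $\mathit{OPEN}^k_l$ implies $N^{k+2}\mathit{lab}_j(a)$. So $B_i\mathit{OPEN}^k_l$ implies $\langle B_i\rangle N^{k+2}\mathit{lab}_j(a)$, which is $S^{k+1}_i\mathit{lab}_j(a)$. Now apply (a) again. ∎

Define $G^0_i=\mathit{OPEN}^0_i$ and

$$G^{k+1}_i=\mathit{RAT}_i\wedge B_iG^k_{-i}\wedge\bigvee_{\sigma}\bigl(\mathit{play}_i(\sigma)\wedge\mathit{fit}^k_i(\sigma)\bigr)\wedge\bigwedge_{\tau}\bigl(\mathit{fit}^k_{-i}(\tau)\Rightarrow\langle B_i\rangle\mathit{play}_{-i}(\tau)\bigr),$$

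where $\mathit{fit}$ is built from $S^{k+1}_i$. Each $G^k_i$ is a finite formula of $\mathcal K_2^+$ that depends only on $i$, $k$, and the strategy sets.

**Theorem 2.5.** *For every game on $\Sigma_1,\dots,\Sigma_n$, every $k\ge0$, and every $\sigma\in\Sigma_i$, the following are equivalent:*

*(a) $\sigma$ survives $k$ rounds of deletion of weakly dominated strategies;*

*(b) $\mathit{play}_i(\sigma)\wedge G^k_i$ holds at a state of some finite measurable structure;*

*(c) $\mathit{play}_i(\sigma)\wedge G^k_i$ holds at a state of some structure;*

*(d) $\mathit{play}_i(\sigma)\wedge D^k_i$ holds at a state of some structure.*

*Moreover, $G^k_i$ implies $D^k_i$ in every structure. In (b), one type system, in which each player $j$ has at most $(k+1)|\Sigma_j|+|V_j|$ types, serves for all $i$ and $\sigma$.*

**Proof.** By Lemma 2.4(c) and induction, $G^k_i$ implies $\mathit{OPEN}^k_i$, and $B_iG^k_{-i}$ implies $\mathit{OPEN}^{k+1}_i$. Lemma 2.4(b) therefore gives the following.

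> $(*)$ $G^{k+1}_i$ holds iff $\mathit{RAT}_i\wedge B_iG^k_{-i}$ holds, $i$'s strategy is in $X^k_i$, and the support of $i$'s conjecture contains $X^k_{-i}$.

We show by induction on $k$, for all players at once, that (c) implies (a). The case $k=0$ is trivial. Suppose that $G^{k+1}_i$ holds. By $B_iG^k_{-i}$ and the induction hypothesis, the support of $i$'s conjecture is contained in $X^k_{-i}$. By $(*)$, it equals $X^k_{-i}$, and $i$ plays a best response that lies in $X^k_i$. By Proposition 2.1, his strategy is in $X^{k+1}_i$.

To see that (a) implies (b), we add the extreme conjectures to a layered construction like HP's. Player $j$ has the following types.

- For $\sigma\in\Sigma_j$, type $(0,\sigma)$ plays $\sigma$ and has the uniform distribution on all of $T_{-j}$.
- For $1\le h\le k$ and $\sigma\in X^h_j$, choose $p$ with support $X^{h-1}_{-j}$ such that $\sigma\in BR_j(p)$. Type $(h,\sigma)$ plays $\sigma$ and gives probability $p(\tau)$ to the profile $((h-1,\tau_l))_{l\ne j}$.
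- For $a\in V_j$, type $a$ plays an arbitrary strategy and gives probability $v_a(\tau)$ to $((0,\tau_l))_{l\ne j}$.

Type $a$ of player $j$ satisfies $\mathit{lab}_j(a)$. At a state where all types are of level 0, any player other than $j$ gives that type positive probability, so $N\mathit{lab}_j(a)$ holds. A level-0 type of player $i$ gives such states positive probability. By Lemma 2.4(a), it satisfies $G^0_i$. It now follows from $(*)$, by induction on $h$, that type $(h,\sigma)$ of player $i$ satisfies $G^h_i$. This proves (b) and the bound on the number of types. Clearly (b) implies (c).

Finally, we show by induction that $G^k_i$ implies $D^k_i$, and that $D^k_i$ implies that $i$'s strategy is in $X^k_i$. Both claims are trivial for $k=0$. Assume them for $k$. In the type system above, every profile in $\prod_jX^k_j$ is played at a state satisfying all the $G^k_j$. Hence $\Diamond(\mathit{play}_i(\sigma)\wedge D^k_i)$ holds iff $\sigma\in X^k_i$, and $\Diamond(\mathit{play}_{-i}(\tau)\wedge D^k_{-i})$ holds iff $\tau\in X^k_{-i}$. So $(*)$ is also true with $D$ in place of $G$. The first claim for $k+1$ follows because $B_iG^k_{-i}$ implies $B_iD^k_{-i}$, and the second follows as in the proof that (c) implies (a). Thus (c) implies (d), and (d) implies (a). ∎

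Every round before the deletion process stabilizes removes a strategy, and no $X^k_j$ is empty. So a single formula handles the whole process.

**Corollary 2.6.** *Let $k^*=\sum_j(|\Sigma_j|-1)$. In every game on $\Sigma_1,\dots,\Sigma_n$, a strategy $\sigma$ of player $i$ is iteratively admissible iff $\mathit{play}_i(\sigma)\wedge G^{k^*}_i$ is satisfiable.*

## 3 Strong Admissibility

We obtained $G^k_i$ by strengthening $D^k_i$. HP consider a strengthening of their own, strong admissibility, in which a player gives positive probability to every probabilistic statement about the others that is consistent with their level of rationality. We now show that this condition can be expressed exactly without $\Diamond$. Throughout this section, all structures are measurable, including those over which $\Diamond$ ranges.

Let $\Psi_i$ be the countable set of conjunctions $\bigwedge_{j\ne i}\psi_j$, where each $\psi_j$ is a $j$-formula in $\mathcal K_3^+$. Let $F^0_i=\mathit{true}$ and

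$$
\begin{aligned}
F^{k+1}_i={}&\mathit{RAT}_i\wedge B_iF^k_{-i}\wedge\bigvee_\sigma\bigl(\mathit{play}_i(\sigma)\wedge\Diamond(\mathit{play}_i(\sigma)\wedge F^k_i)\bigr)\\
&\wedge\bigwedge_{\psi\in\Psi_i}\bigl(\Diamond(\psi\wedge F^k_{-i})\Rightarrow\langle B_i\rangle\psi\bigr).
\end{aligned}
$$

This differs from HP's 2009 definition in three ways. It includes the third conjunct. It allows conjunctions across opponents, so that strategy profiles are covered. And its language includes $\mathit{opt}$.

**Theorem 3.1.** *For all $i$ and $k$, there is a formula $H^k_i\in\mathcal K_4^+$, independent of the payoffs, that is equivalent to $F^k_i$ in every measurable structure for every game on $\Sigma_1,\dots,\Sigma_n$. Moreover, the following are equivalent:*

*(a) $\sigma\in X^k_i$;*

*(b) $\mathit{play}_i(\sigma)\wedge H^k_i$ holds at a state of some countable measurable structure;*

*(c) $\mathit{play}_i(\sigma)\wedge H^k_i$ holds at a state of some measurable structure.*

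**Proof.** We need two lemmas. The first is a filtration argument of the kind standard in probabilistic modal logic [Fagin and Halpern 1994]. The second describes how consistency with $F^k_j$ depends on the payoffs.

Let $\Phi\subseteq\mathcal K_3^+$ be a finite set that is closed under subformulas and contains all the $\mathit{play}$ and $\mathit{RAT}$ propositions. A *description* of $j$ is a truth assignment to the $j$-atoms in $\Phi$ that makes exactly one $\mathit{play}_j(\sigma)$ true. We identify it with the corresponding conjunction. A profile of descriptions gives a truth value to every formula in $\Phi$. A distribution $\beta$ on the profiles of descriptions of the other players *justifies* a description $t$ of $j$ if both of the following hold.

- Each modal $j$-atom in $\Phi$, with argument $\psi$, has in $t$ the truth value obtained by taking the probability of $\psi$ to be $\beta\{t_{-j}:(t,t_{-j})\text{ makes }\psi\text{ true}\}$.
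- $\mathit{RAT}_j$ and the $\mathit{opt}_j$ propositions in $\Phi$ have in $t$ the values determined by $t$'s strategy and the conjecture induced by $\beta$.

**Lemma 3.2.** *(a) If $j$ has description $t$ at a state $\omega$ of a measurable structure, then the distribution of the others' descriptions under $\mathcal{PR}_j(\omega)$ justifies $t$.*

*(b) Suppose that each type in a type system is assigned a description with the same strategy, and that this description is justified by the distribution that the type's beliefs induce on the assigned descriptions. Then each type satisfies its assigned description.*

**Proof.** For (a), $j$'s description is determined by his strategy and his probability measure, so he gives $t$ probability 1. Hence the probability of each $\psi\in\Phi$ is computed as in the definition. For (b), induction on $\psi\in\Phi$ shows that $\psi$ has, at each state, the value given by the assigned descriptions. The steps for atoms are the definition of justification. ∎

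Let $U^k_j$ be the set of descriptions $t$ for which $t\wedge F^k_j$ is satisfiable, and let $U^k_{-j}=\prod_{l\ne j}U^k_l$. We use the Tarski–Seidenberg theorem: a set that is first-order definable in the ordered field of reals is semialgebraic, and hence Borel [Bochnak, Coste, and Roy 1998].

**Lemma 3.3.** *For every $\Phi$ as above and every $k$:*

*(a) If $t\in U^k_j$, then $t\wedge F^k_j$ is satisfied in a type system.*

*(b) $t\in U^{k+1}_j$ iff $t$ makes $\mathit{RAT}_j$ true, $t$'s strategy occurs in a member of $U^k_j$, and $t$ is justified by some $\beta$ with support exactly $U^k_{-j}$.*

*(c) For each $t$, the set of games in which $t\in U^k_j$ is semialgebraic.*

**Proof.** We have $t\in U^0_j$ iff there are nonempty sets $Q_1,\dots,Q_n$ of descriptions, with $t\in Q_j$, such that each member of each $Q_l$ is justified by a distribution on $Q_{-l}$. For one direction, apply Lemma 3.2(a) to the descriptions realized in a structure. For the other, use the descriptions as types and apply Lemma 3.2(b). This condition is first order in the payoffs, so (a) and (c) hold for $k=0$.

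Assume (a) and (c) for $k$ and all $\Phi$. We prove (b) for $k$, and (a) and (c) for $k+1$. By enlarging $\Phi$ and taking a disjoint union of type systems, we get the following from (a).

> $(\dagger)$ If $\psi=\bigwedge_{l\ne j}\psi_l\in\Psi_j$ and each $\psi_l\wedge F^k_l$ is satisfiable, then $\psi\wedge F^k_{-j}$ is satisfied in a type system.

Suppose that $t\wedge F^{k+1}_j$ holds at a state, and take $\beta$ from Lemma 3.2(a). The first two conditions in (b) are immediate. The support of $\beta$ is contained in $U^k_{-j}$ because $B_jF^k_{-j}$ holds. It is all of $U^k_{-j}$ because, by $(\dagger)$, each profile in $U^k_{-j}$ is a member of $\Psi_j$ consistent with $F^k_{-j}$.

Conversely, let $t$ and $\beta$ be as in (b). For each $\psi\in\Psi_j$ consistent with $F^k_{-j}$, use $(\dagger)$ to choose a profile of opponents' types satisfying $\psi\wedge F^k_{-j}$. Take the disjoint union of the countably many type systems involved. The descriptions of the chosen profiles are exactly the members of $U^k_{-j}$. Divide each mass $\beta(t_{-j})$ among the chosen profiles with description $t_{-j}$, giving each a positive share.

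Add a type for $j$ with this distribution and with $t$'s strategy. Assign it $t$, and assign the old types their true descriptions. By Lemma 3.2, the new type satisfies $t$. By construction it satisfies $F^{k+1}_j$. This proves (b), and also (a) for $k+1$. The condition in (b) is first order in the payoffs and the finitely many statements $t'\in U^k_l$, which gives (c) for $k+1$. ∎

We return to the theorem. First let $\Phi$ consist of just the $\mathit{play}$ and $\mathit{RAT}$ propositions. Every strategy occurs in $U^0_j$. If the strategies occurring in each $U^k_l$ form $X^k_l$, then the distributions with support $U^k_{-j}$ induce exactly the conjectures with support $X^k_{-j}$. By Lemma 3.3(b), Proposition 2.1, and induction, the strategies occurring in $U^k_j$ form $X^k_j$ for all $k$. Together with Lemma 3.3(a), this proves the equivalence of (a), (b), and (c) with $F^k_i$ in place of $H^k_i$. It remains to construct $H^k_i$.

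We claim that $F^{k+1}_i$ implies $\mathit{OPEN}^k_i$. Let $l\ne i$ and $a\in V_j$. The formula $\langle B_l\rangle\mathit{lab}_j(a)$ is satisfied in the type system of Theorem 2.5, by type $a$ if $l=j$ and by a level-0 type otherwise. So $F^1_i$ implies $\langle B_i\rangle\langle B_l\rangle\mathit{lab}_j(a)$, and hence $S^0_i\mathit{lab}_j(a)$. The claim follows from Lemma 2.4(a) for $k=0$, and then from Lemma 2.4(c) by induction.

Associate with a game $u$ the vector $z(u)$ that has a coordinate for each player $j$, proper pair $a$, and $\tau\in\Sigma_{-j}$. This coordinate is $v_a(\tau)$ if $a\in V_j$, and 0 otherwise. The map $z$ is first-order definable. By Lemma 2.3(a), $z(u)$ determines every $BR_j$. Payoffs enter the semantics only through best responses, so $z(u)$ determines which formulas are satisfiable.

Let $\xi$ be one of the formulas $\mathit{play}_i(\sigma)\wedge F^k_i$ or $\psi\wedge F^k_{-i}$ to which $\Diamond$ is applied in the definition of $F^{k+1}_i$. By $(\dagger)$ and Lemma 3.3(c), with $\Phi$ large enough, the games in which $\xi$ is satisfiable form a semialgebraic set. Its image $W_\xi$ under $z$ is therefore Borel, and $\xi$ is satisfiable in $u$ iff $z(u)\in W_\xi$.

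At a state satisfying $\mathit{OPEN}^k_i$, we have $V_j\subseteq P_j\subseteq A_j$, so $V_j$ is the set of minimal elements of $P_j$. Also, for $a\in V_j$, $\mathit{lab}_j(a)$ forces $j$'s conjecture to be $v_a$. So at such a state, for rational $r\in[0,1]$, we have $z(u)_{j,a,\tau}>r$ iff

$$S^k_i\bigl(\mathit{lab}_j(a)\wedge\mathit{pr}_j(\mathit{play}_{-j}(\tau))>r\bigr)\wedge\bigwedge_{b<a,\ b\text{ proper}}\neg S^k_i\mathit{lab}_j(b).$$

Consider the subsets $W$ of the unit cube for which a single formula $\chi_W\in\mathcal K_4^+$ expresses "$z(u)\in W$" at all states satisfying $\mathit{OPEN}^k_i$, in all games. They form a $\sigma$-algebra containing the sets $\{z_{j,a,\tau}>r\}$, so they include all Borel sets.

Let $H^0_i=\mathit{true}$. To obtain $H^{k+1}_i$ from $F^{k+1}_i$, replace $B_iF^k_{-i}$ by $B_iH^k_{-i}$, replace each displayed $\Diamond\xi$ by $\chi_{W_\xi}$, and add the conjunct $\mathit{OPEN}^k_i$. By induction, the two formulas agree wherever $\mathit{OPEN}^k_i$ holds. Elsewhere both are false. ∎

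## 4 Minimal Languages and Minimal Structures

Theorem 2.5 uses two things that HP's characterization does not: the propositions $\mathit{opt}_i(\sigma)$, and a type for every extreme conjecture. We now examine how far each is needed.

Our negative results use *test games*. Ann has strategies $\alpha_1,\dots,\alpha_m$, with $m\ge2$. Bob has a nonempty set $R$ of strategies and two more, $c$ and $d$, where $d$ is strictly dominated by a strategy in $R$. Ann's payoff is 0, except that $\alpha_1$ earns $-1$ against $c$ and $1$ against $d$.

**Lemma 4.1.** *In a test game, if $c\notin X^1_{\rm Bob}$, then $\alpha_1$ survives all rounds. If $c\in X^1_{\rm Bob}$, then $\alpha_1\notin X^2_{\rm Ann}$.*

**Proof.** All of Ann's strategies are best responses to the uniform conjecture, so they survive the first round, while $d$ does not. If $c$ is also deleted, Ann is indifferent from then on. Otherwise $\alpha_2$ weakly dominates $\alpha_1$ on $X^1_{\rm Bob}$. ∎

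### 4.1 Minimal Languages

Without $\mathit{opt}$, a state reveals only whether the strategy played there is a best response. To recover a label, we must compare states at which a player has the same conjecture and different strategies. A countable conjunction can enforce this, and in general no finite formula is an adequate substitute.

**Theorem 4.2.** *(a) There are formulas $\widehat G^k_i\in\mathcal K_4$, independent of the payoffs, for which Theorem 2.5 holds, apart from the bound on the number of types.*

*(b) Suppose that there are two players, that Ann has two strategies and Bob has four, and that $k\ge2$. There is no $\varphi\in\mathcal K_3$ such that, in every game with rational payoffs, $\varphi$ is satisfiable in a measurable structure iff $\alpha_1\in X^k_{\rm Ann}$.*

**Proof.** (a) The proofs of Lemma 2.4 and Theorem 2.5 use only two properties of $\mathit{lab}_j(a)$. First, it is satisfiable only if $a\in A_j$. Second, for $a\in V_j$, some type of some player in the finite type system guarantees it. For each $j$, choose an observer $o\ne j$, and replace $\mathit{lab}_j(Y,Z)$ by

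$$
\begin{aligned}
&B_o\mathit{supp}_j(Y)\wedge\bigwedge_{\sigma\in Z}\langle B_o\rangle(\mathit{play}_j(\sigma)\wedge\mathit{RAT}_j)\wedge\bigwedge_{\sigma\notin Z}\langle B_o\rangle(\mathit{play}_j(\sigma)\wedge\neg\mathit{RAT}_j)\\
&\wedge\bigwedge_{\tau\in\Sigma_{-j},\ r\in\mathbb Q\cap[0,1]}\Bigl(B_o\bigl(\mathit{pr}_j(\mathit{play}_{-j}(\tau))>r\bigr)\vee B_o\neg\bigl(\mathit{pr}_j(\mathit{play}_{-j}(\tau))>r\bigr)\Bigr).
\end{aligned}
$$

Suppose that this formula holds. By the last conjunct and countable additivity, there is a measurable set to which $o$ gives probability 1 and on which $j$'s conjecture is a constant $p$. This set meets every set of positive probability, so the other conjuncts give $\operatorname{supp}p=Y$ and $BR_j(p)=Z$. This is the first property.

For the second, replace type $a$ of player $j$ by one copy for each strategy in $\Sigma_j$, all with the same beliefs. Give $o$ a new type that is uniform over these copies and assigns fixed level-0 types to any remaining players. This type satisfies the displayed formula. As before, level-0 types are uniform over all profiles of opponents' types, so the rest of the proof goes through.

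(b) Suppose that $\varphi$ exists. Let $\Phi$ consist of its subformulas and the $\mathit{play}$ and $\mathit{RAT}$ propositions. For a description $t$ of Bob and a set $Q$ of descriptions of Ann, consider the distributions on $Q$ that give the modal atoms their values in $t$. They are defined by linear inequalities that do not involve the payoffs. So the probabilities that they give to $\alpha_1$ form an interval $I(t,Q)$, possibly empty. There are finitely many such intervals. Choose a rational $\theta\in(0,1)$ that is not an endpoint of any of them.

Write $x$ for Bob's probability of $\alpha_1$. Let $u$ be the test game in which $R$ has two strategies, with expected payoffs $x-\theta$ and $\theta-x$, and in which $c$ and $d$ always pay Bob $-1$. Let $u'$ be the same, except that $c$ pays Bob 0. In both games Bob's best payoff is $|x-\theta|$. His best responses differ only in that $c$ is one in $u'$ when $x=\theta$. By Lemma 4.1, $\alpha_1$ survives $k$ rounds in $u$ but not in $u'$.

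Thus, for $u$, $\varphi$ holds at a state of a measurable structure. Take the descriptions realized in that structure as types, each with a justifying distribution from Lemma 3.2(a). Let $Q$ be the set of Ann's types. Whenever a type $t$ of Bob plays $c$ and has $x=\theta$, replace its distribution by one on $Q$ with $x\ne\theta$ that gives the modal atoms the same values. This is possible because $\theta$ lies in $I(t,Q)$ and is not an endpoint.

Every description is now justified in $u'$. By Lemma 3.2(b), $\varphi$ is satisfied for $u'$ in a finite measurable structure, which is a contradiction. ∎

### 4.2 Minimal Structures

By Lemma 2.4(a), $\mathit{OPEN}^k_i$ asks exactly that the extreme conjectures be entertained. In test games, no sound formula can dispense with any of Bob's in a finite structure.

**Theorem 4.3.** *Let $u$ be a test game in which $c$ is also strictly dominated by a strategy in $R$, and let $k\ge2$. Suppose that $\varphi\in\mathcal K_4^+$ is satisfiable, in a game on the same strategy sets, only if $\alpha_1$ survives $k$ rounds in that game. Then every finite structure in which $\varphi$ is satisfied for $u$ has, for each extreme conjecture of Bob, a state where Bob holds that conjecture.*

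**Proof.** Let $w(p)=\max_{\sigma\in R}u_{\rm Bob}(\sigma,p)$, and let $a=(Y,Z)\in V_{\rm Bob}$. Note that $Z\subseteq R$. Define

$$g(p)=\frac1{|Z|}\sum_{\sigma\in Z}u_{\rm Bob}(\sigma,p)-p(\Sigma_{\rm Ann}\setminus Y).$$

Then $g(p)\le w(p)$, with equality iff the label of $p$ is at most $a$, that is, iff $p=v_a$.

Suppose that $\varphi$ is satisfied in a finite structure where Bob never has the conjecture $v_a$. Choose $\varepsilon>0$ such that $g(p)+\varepsilon<w(p)$ for each of the finitely many conjectures that he does have. Let $u'$ be obtained from $u$ by changing Bob's payoffs from $c$ so that its expected payoff is the affine function $g+\varepsilon$.

Both players' best responses are unchanged at every state. Since $\varphi$ does not contain $\Diamond$, it is still satisfied for $u'$. But in $u'$, $c$ is the unique best response to $v_a$, and hence to some nearby conjecture with full support. By Lemma 4.1, $\alpha_1$ does not survive two rounds in $u'$, contradicting the assumption on $\varphi$. ∎

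**Corollary 4.4.** *For every $m\ge2$, there is an $m\times(m+2)$ test game in which $\alpha_1$ is iteratively admissible and the following holds for all $k\ge2$. Every formula $\varphi$ as in Theorem 4.3 needs at least $2^m-1$ states to be satisfied, while $\mathit{play}_{\rm Ann}(\alpha_1)\wedge G^k_{\rm Ann}$ is satisfied with $O(k^2m2^m)$ states.*

**Proof.** Let $R$ be a copy of $\Sigma_{\rm Ann}$. A strategy in $R$ pays Bob 1 if it matches Ann's strategy and 0 otherwise, and $c$ and $d$ pay him $-1$. The uniform conjecture on a nonempty set $Y$ has label $(Y,Y)$, and no other conjecture has a label at most $(Y,Y)$. Every label $(Y,Z)$ is at least $(Z,Z)$. So $|V_{\rm Bob}|=2^m-1$.

Ann's extreme conjectures are the $m+2$ point masses and the uniform distribution on $\{c,d\}$. Now apply Lemma 4.1 and Theorems 4.3 and 2.5. ∎

In the same games, $\mathit{play}_{\rm Ann}(\alpha_1)\wedge D^k_{\rm Ann}$ is satisfied with $O(k^2m^2)$ states, by keeping only the types $(h,\sigma)$ in the proof of Theorem 2.5. So, for fixed $k\ge2$ and large $m$, $D^k_{\rm Ann}$ is not equivalent to any payoff-independent formula of $\mathcal K_4^+$. This is why Theorem 2.5 has to strengthen $D^k_i$, whereas the formula $F^k_i$ of Section 3 has an exact $\Diamond$-free equivalent.
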